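# The price of the number of changes: limits of local-to-global arguments for detecting multiple changepoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Eckley and Fearnhead derived the consistency of penalised cost changepoint estimators from their behaviour on data with at most one change. Their conditions become more demanding as the number of changes, $m$, grows. We show that a dependence on $m$ cannot be avoided in general, and we find it exactly for changes in mean in Gaussian noise with known covariance.

Define the strength of a signal as its squared Mahalanobis distance from the signals with fewer changes. For $T$ observations and $m=T^{o(1)}$, the critical strength for counting the changes, in the worst case over the covariance, is $(4m-2)\log T$. Above this level one procedure succeeds for every covariance. Below it every procedure fails for an explicit stationary autoregression, whose coefficients depend on $T$ and $m$. For the penalised likelihood estimator, the worst-case critical penalty per change is $2(m+1)\log T$. Finally, we give a constrained model with independent noise that satisfies the local conditions of Zheng, Eckley and Fearnhead, but needs a penalty growing at least linearly in $m$.

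## 1. Introduction

A standard way to estimate the number of changepoints in a series of length $T$ is to minimise a measure of fit plus a penalty $\beta$ for each change. The minimisation can often be done exactly and quickly (Killick et al., 2012), so the main statistical question is the choice of $\beta$. Usual choices, such as the Schwarz penalty $2\log T$ studied by Yao (1988), take no account of how many changes are present.

Zheng, Eckley and Fearnhead (2022), henceforth ZEF, give a general justification for such choices. They cut the data into local regions, each holding at most one of the $m$ true changes. Their local conditions say that, with high probability, fitting the wrong number of changes in a region loses at least an amount $a$, while fitting the right number gains at most $b$. Their global theorem then requires $a>2mb$. The framework allows dependent data and constraints between neighbouring segments. In three applications they state consistency for $\beta=(2+\epsilon)\log T$ when $m=o(\log T)$.

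For unconstrained changes in mean with independent Gaussian noise, no restriction on $m$ is needed. A penalty and a signal strength of order $\log T$ suffice for any number of changes (Wang et al., 2020; Verzelen et al., 2023). For dependent noise there are consistency results by Lavielle and Moulines (2000), Chakar et al. (2017) and Cho and Fryzlewicz (2024). Closest to our setting, Romano et al. (2022) use the exact likelihood of a random walk plus AR(1) noise. Under in-fill asymptotics, with a fixed number of changes of fixed size and a bound on the number fitted, they show that $(2+\epsilon)\log T$ is again consistent. These results suggest that the factor $m$ in ZEF might come only from the proof, and that a method which handles one change will handle many. We show that neither holds in general.

Our first contribution concerns all methods. For changes in mean in Gaussian noise with any known covariance, we construct an estimator that counts the changes correctly once the signal strength exceeds $(1+\epsilon)(4m-2)\log T$. For $m=T^{o(1)}$ we give a stationary autoregression, depending on $T$ and $m$, for which no estimator can do this with $1-\epsilon$ in place of $1+\epsilon$. Tests of one sparsity level against a higher one have been studied, at the level of rates and for orthogonal or random designs, by Carpentier and Verzelen (2019, 2021). We know of no earlier sharp threshold for the worst-case covariance.

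Our second contribution concerns the penalty. In the same worst case, the penalised likelihood estimator needs $\beta\sim2(m+1)\log T$. In particular, a penalty can be consistent with no change and with one change, yet fail with two changes in the same noise. Among penalty functions that do not depend on the covariance, the smallest that works for all stationary Gaussian noise is quadratic. It charges $k(k+1)\log T$, to first order, for $k$ changes.

We do not claim that these autoregressions satisfy the local conditions of ZEF. Our third contribution is an example that does. It has independent noise and a constraint between neighbouring segments, and the penalty $(2+\epsilon)\log T$ overestimates the number of changes once $m$ exceeds a constant multiple of $\log T$. So no argument based on those conditions alone can replace $m=o(\log T)$ by $m=O(\log T)$.

## 2. General Bounds

### 2.1 Problem setup

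We observe
$$x=\mu+\zeta\in\mathbb R^T,\qquad \zeta\sim\mathcal N(0,\Sigma),$$
where $\Sigma$ is known and positive definite. Write $\|g\|_\Sigma^2=g^\top\Sigma^{-1}g$, and $\|g\|$ for the Euclidean norm. A vector $f$ has a change at $s$ if $f_{s+1}\ne f_s$. Let $m(f)$ be its number of changes, and let
$$\Theta_k=\{f:m(f)\le k\},\qquad 0\le k\le T-1 .$$
The set $\Theta_k$ is a union of at most $T^k$ linear subspaces, each of dimension $k+1$.

Given a non-decreasing penalty function with $\operatorname{pen}(0)=0$, the penalised cost estimator is any
$$\hat m\in\arg\min_k\{\mathcal L_k+\operatorname{pen}(k)\},\qquad \mathcal L_k=\min_{f\in\Theta_k}\|x-f\|_\Sigma^2 .$$
The linear penalty is $\operatorname{pen}(k)=\beta k$. Up to a constant, the cost is minus twice the exact log-likelihood, so none of the failures below is due to a misspecified noise model.

We define the signal strength by
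$$\mathcal S(\mu)=\min_{f:\ m(f)<m(\mu)}\|\mu-f\|_\Sigma^2 ,$$
with $\mathcal S(\mu)=\infty$ if $\mu$ is constant. This is the cost of fitting too few changes to noiseless data, a global version of the signal strength in Condition 2.2 of ZEF.

Throughout, $L=\log T$, $\epsilon\in(0,1)$ is fixed, and limits are as $T\to\infty$. The signal, covariance and penalty may depend on $T$. Proofs are in the appendices.

### 2.2 A sufficient penalty

The first bound follows from a Bonferroni argument of a kind familiar in subset selection (see Foster and George, 1994; Zhang and Zhang, 2012). We record it because it turns out to be sharp.

**Theorem 2.1.** *Let $m=m(\mu)$. The following hold uniformly in $\Sigma$ and $\mu$.*

*(i) If $\operatorname{pen}(k)-\operatorname{pen}(m)\ge(2+\epsilon)kL$ for all $k>m$, then $\mathbb P(\hat m\le m)\to1$.*

*(ii) If $\mathcal S(\mu)>2\operatorname{pen}(m)+12mL$, then $\mathbb P(\hat m\ge m)\to1$.*

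Since $k\le(m+1)(k-m)$ for $k>m$, part (i) covers every linear penalty with $\beta\ge(2+\epsilon)(m+1)L$. It also covers $\operatorname{pen}(k)=(1+\epsilon)k(k+1)L$, which does not involve the unknown $m$.

### 2.3 A sufficient signal strength

To get the best constant in the signal strength we use a different estimator.

**Theorem 2.2.** *There is an estimator $\tilde m$, depending only on $x$, $\Sigma$ and $\epsilon$, such that the following hold uniformly in $\Sigma$ and $\mu$, with $m=m(\mu)$.*

*(i) $\mathbb P(\tilde m\le m)\to1$.*

*(ii) If $\mathcal S(\mu)\ge(1+\epsilon)(4m-2)L$, then $\mathbb P(\tilde m=m)\to1$.*

There is no condition on the number or the spacing of the changes. The construction rests on two lemmas. The first places a signal with $k$ changes in a ball of squared radius about $2kL$, whatever the covariance.

**Lemma 2.1.** *Let $\Theta\subset\mathbb R^T$ be a union of $N$ linear subspaces of dimension $d$, and let $0<\gamma<1/2$. Suppose that $Y_s=s\mu+B_s$, where $\mu\in\Theta$ and $B$ is a standard Brownian motion in $\mathbb R^T$. There is an estimator $z$, based on $(Y_s)_{s\le1-\gamma}$, such that for each $y>0$, with probability at least $1-2e^{-\gamma y}$,*
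$$\|z-\mu\|^2\le\frac{2\{\log N+d\log(1/\gamma)+y\}}{(1-2\gamma)^3}.$$

The estimator $z$ is a time average of posterior means. This is a continuous-time form of the progressive mixture method (see Yang and Barron, 1999), and the proof uses the classical link between likelihood and filtering error (Duncan, 1970).

The second lemma shows that, when two sets are replaced by their convex hulls, it is the squared radii that add up, rather than the radii.

**Lemma 2.2.** *Let $A_0,A_1\subset\mathbb R^T$ be non-empty sets contained in balls of radii $r_0$ and $r_1$. If $\|a_0-a_1\|^2\ge E$ for all $a_0\in A_0$ and $a_1\in A_1$, then their closed convex hulls are at squared distance at least $E-r_0^2-r_1^2$.*

To decide between $k-1$ and $k$ changes, we use most of the information in the data to confine each hypothesis to a ball. The two convex hulls are far apart once the strength exceeds $2(k-1)L+2kL=(4k-2)L$ by a fixed factor. Convex hypotheses can be separated by a single linear test (see Goldenshluger et al., 2015), which needs only a small remaining part of the information.

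## 3. Examples

We now show that Theorem 2.2 and Theorem 2.1(i) are sharp, even for stationary noise. We then turn to the local conditions of ZEF.

### 3.1 Autoregressive noise with two lags

Let $n\ge1$ be an integer with $n=T^{o(1)}$, and set
$$\lambda=(n+1)L,\qquad \delta=\Big\lceil\frac T{n+1}\Big\rceil,\qquad \eta=\frac{\lambda^5}{\sqrt\delta},\qquad\phi=1-\eta,\qquad w=\Big\lfloor\frac{\delta}{\lambda^{12}}\Big\rfloor .$$
Then $\lambda=T^{o(1)}$, $\eta=T^{-1/2+o(1)}$, $w=T^{1-o(1)}$ and $\eta^2w\le\lambda^{-2}$. All statements below are for $T$ large enough. The noise is
$$\zeta_t=\phi\,\zeta_{t-1}-\eta\,\zeta_{t-\delta}+\xi_t,\tag{3.1}$$
where the $\xi_t$ are independent standard normal variables.

**Proposition 3.1.** *The recursion (3.1) has a stationary Gaussian solution. Its covariance satisfies $\|g\|_\Sigma=\|Wg\|$, where $W=W_0+\eta H$,*
$$(Hg)_t=(g_t+g_{t-\delta})\,1\{t>\delta\},\qquad (W_0g)_t=\begin{cases}\sqrt{\phi\eta}\,(g_1+g_\delta),&t=1,\\ \sqrt\phi\,(g_t-g_{t-1}),&2\le t\le\delta,\\ \phi\,(g_t-g_{t-1}),&t>\delta.\end{cases}$$

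Let $h_s$ be the unit step $(h_s)_t=1\{t>s\}$, let $\mathbf 1$ be the vector of ones, and define
$$q=\tfrac12\mathbf 1+\sum_{j=1}^n(-1)^jh_{j\delta}.$$
This square wave equals $(-1)^j/2$ on $(j\delta,(j+1)\delta]$, so $Hq=0$. The likelihood therefore sees it essentially only through its $n$ jumps. This remains nearly true if the $j$th jump is moved anywhere in the window
$$J_j=\{j\delta,\dots,j\delta+w-1\}.$$
Conversely, a step function with few changes and moderate norm must resemble a square wave along a grid.

**Proposition 3.2.** *Suppose that $m(g)\le2n$ and $\|g\|_\Sigma^2\le\lambda^5$. Then there are $c\in\mathbb R$ and an integer $r\in[w,\delta-n]$ such that, with $t_j=r+j\delta$,*
$$|(-1)^jg_{t_j}-c/2|\le\lambda^{-2},\qquad j=0,\dots,n.$$

So the sizes of the $n$ jumps can be altered cheaply only if all of them are altered together. Both lower bounds come from this property.

### 3.2 A lower bound for all estimators

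**Theorem 3.1.** *Let $1\le m=T^{o(1)}$, and let the noise be (3.1) with $n=2m-1$. Let $\mathcal M$ be the set of signals with $m-1$ or $m$ changes and $\mathcal S(\mu)\ge(1-\epsilon)(4m-2)L$. Then*
$$\liminf_{T\to\infty}\ \inf_{\tilde m}\ \sup_{\mu\in\mathcal M}\ \mathbb P_\mu\{\tilde m\ne m(\mu)\}\ge\frac12 ,$$
*where the infimum is over all estimators.*

With Theorem 2.2, this identifies $(4m-2)\log T$ as the worst-case critical strength. The hard signals are two interlaced increasing staircases, with $m$ and $m-1$ nearly equally spaced steps.

For independent noise, a strength of $C\log T$ suffices for every $m$, with $C$ an absolute constant. This follows from Verzelen et al. (2023), because the squared energy of each change, in their sense, is at least $\mathcal S(\mu)$. Dependence can thus make counting harder by a factor of order $m$, even when it is known and is built into the measure of strength.

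### 3.3 A lower bound for the penalty

**Theorem 3.2.** *Let $m\ge0$, and let the noise be (3.1) with $n=m+1=T^{o(1)}$. Let*
$$\mu=\sum_{j=1}^m(-1)^j\,\frac jn\,h_{j\delta}.$$
*Then $\mathcal S(\mu)>\lambda^5$ and*
$$\frac{\mathcal L_m-\mathcal L_{m+1}}{2(m+1)\log T}\to1\quad\text{in probability}.\tag{3.2}$$
*For the linear penalty the following hold.*

*(i) If $0<\beta\le(2-\epsilon)(m+1)L$, then $\mathbb P(\hat m>m)\to1$.*

*(ii) If $(2+\epsilon)(m+1)L\le\beta\le\lambda^3$, then $\mathbb P(\hat m=m)\to1$.*

*(iii) Let $m\ge1$. In the same noise, $\beta=5L$ estimates the number of changes consistently for constant signals, and for signals with a single change, of size at least $1/n$, located in $[\delta,n\delta]$.*

For $m\ge2$, the penalty $5\log T$ therefore gives the right answer when there is no change, and when any one of the changes of $\mu$ occurs alone. It gives the wrong answer when they occur together. With $m$ fitted changes, the jumps are forced to stay small. One more change allows a large square wave to be added, and then each of the $m+1$ changes can move to an extreme value of the noise.

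Call a penalty function that depends only on $k$ and $T$ *universally consistent* if $\mathbb P(\hat m=m)\to1$ for every fixed $m$, every sequence of non-singular stationary Gaussian noises, and every sequence of signals with $m$ changes and $\mathcal S(\mu)\ge L^2$.

**Corollary 3.1.** *The penalty $(1+\epsilon)k(k+1)\log T$ is universally consistent. Every universally consistent penalty satisfies*
$$\liminf_{T\to\infty}\frac{\operatorname{pen}(k)}{\log T}\ge k(k+1)\quad\text{for each fixed }k.$$

In particular, no linear penalty with $\beta=O(\log T)$ is universally consistent.

### 3.4 A constrained change-in-mean problem

Now let the noise be independent $\mathcal N(0,1)$, and let $\Delta\ge1$. Each segment has a mean $\theta$ and a label, *low* or *high*. A low segment must have $\theta\le\Delta$, a high segment must have $\theta\ge-\Delta$, and neighbouring segments must have different labels. The segment cost is $\sum_t(x_t-\theta)^2$. This is a two-state model of the kind treated by Runge et al. (2023), and it belongs to the framework of ZEF. In this subsection, $\hat m$ is the number of changepoints in a minimiser of the constrained cost plus $\beta$ per changepoint.

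The true signal has $m+1$ segments, whose lengths differ by at most one. With $j_0=\lceil(m+1)/2\rceil$, their means are
$$\theta_j^*=\begin{cases}(-1)^j\Delta,&j<j_0,\\0,&j=j_0,\\-(-1)^j\Delta,&j>j_0.\end{cases}$$
These satisfy the constraints under either alternating labelling.

**Theorem 3.3.** *Let $m\to\infty$ with $m=T^{o(1)}$, and let $\Delta\ge1$ depend on $T$ in any way.*

*(i) Whenever Conditions 2.1 and 2.2 of ZEF hold for the unconstrained change-in-mean cost, they hold for the constrained cost, with the same constants and probability bounds.*

*(ii) If $0<\beta\le(1-\epsilon)m/4$, then $\mathbb P(\hat m>m)\to1$.*

For example, $\beta=(2+\epsilon)\log T$ fails when $m\ge13\log T$, however large $\Delta$ is. The local conditions do not distinguish this model from the unconstrained one. Any general consistency theorem built on them must therefore ask for a penalty that grows at least linearly in $m$.

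## 4. Discussion

The number of changes can affect a changepoint problem in two ways that are invisible in data with at most one change. Dependence in the noise can tie the sizes of distant jumps together. In the worst case this multiplies both the necessary penalty and the necessary signal strength by a factor of order $m$. Constraints can also carry information from one segment to the next, so that one extra change collects a small gain in many segments. Removing the factor $m$ from the theorem of ZEF needs a further assumption, for instance that a fit can be repaired in one region without disturbing distant ones.

Our results are worst-case statements. The noise (3.1) changes with $T$ and $m$, and its longer lag is comparable with the spacing of the changes, so the lower bounds say nothing about a fixed short-memory process. They also require $m=T^{o(1)}$, and the constant $1/4$ in Theorem 3.3 is not claimed to be optimal. The estimator of Theorem 2.2 averages over all segmentations, and we do not know whether its guarantee can be attained in polynomial time.

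## Appendix A: Proofs of Section 2

Define the gain of a fit $f$ over the truth by
$$G(f)=\|x-\mu\|_\Sigma^2-\|x-f\|_\Sigma^2=2\zeta^\top\Sigma^{-1}(f-\mu)-\|f-\mu\|_\Sigma^2,$$
and let $G_k=\max_{f\in\Theta_k}G(f)$. Then $\hat m$ maximises $G_k-\operatorname{pen}(k)$, and $G_{m(\mu)}\ge0$.

**Lemma A.1.** *With probability tending to one, uniformly in $\Sigma$ and $\mu$, every $k\ge1$ and $f\in\Theta_k$ satisfy*
$$G(f)\le(2+\epsilon)kL\qquad\text{and}\qquad G(f)\le6kL-\tfrac12\|f-\mu\|_\Sigma^2 .$$

*Proof.* The vector $g=f-\mu$ lies in one of at most $T^k$ fixed subspaces of dimension at most $k+2$. On a subspace of dimension $d$, the maximum of $(\zeta^\top\Sigma^{-1}g)^2/\|g\|_\Sigma^2$ has the $\chi^2_d$ distribution. For $0<\rho<1$ we have $\mathbb P(\chi_d^2>u)\le(1-\rho)^{-d/2}e^{-\rho u/2}$.

Take $u_k=(2+\epsilon)kL$, and choose $\rho$ with $\rho(1+\epsilon/2)=1+\epsilon/4$. Outside an event of probability at most
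$$\sum_{k\ge1}(1-\rho)^{-(k+2)/2}\,T^{-\epsilon k/4}\to0,$$
we have $G(f)\le2\sqrt{u_k}\,\|g\|_\Sigma-\|g\|_\Sigma^2$ for all $k$ and $f\in\Theta_k$. The right side is at most $u_k$, and also at most $2u_k-\|g\|_\Sigma^2/2$. ∎

*Proof of Theorem 2.1.* Apply Lemma A.1 with $\epsilon/2$. Under (i), each $k>m$ has
$$G_k-\operatorname{pen}(k)\le(2+\epsilon/2)kL-\operatorname{pen}(k)<-\operatorname{pen}(m).$$
Under (ii), each $k<m$ has
$$G_k-\operatorname{pen}(k)\le6mL-\mathcal S(\mu)/2<-\operatorname{pen}(m).$$
In both cases $k$ does worse than $m$, because $G_m\ge0$. ∎

*Proof of Lemma 2.1.* For $s>0$ and $b\in\mathbb R^T$, let
$$F(s,b)=\sum_V\int_V\exp\Big\{\langle\theta-\mu,b\rangle-\frac s2\|\theta-\mu\|^2\Big\}\,d\theta,$$
where the sum is over the $N$ subspaces, each with its Lebesgue measure. Put $Z_s=F(s,B_s)$.

At $b=B_s$ the integrand is proportional, as a function of $\theta$, to $\exp\{\langle\theta,Y_s\rangle-s\|\theta\|^2/2\}$. After normalisation it therefore defines a probability measure on $\Theta$ that depends only on $s$ and $Y_s$. Let $\bar\theta_s$ be the mean of this measure, and define
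$$z=\frac1{1-2\gamma}\int_\gamma^{1-\gamma}\bar\theta_s\,ds .$$

Let $P_V$ be the orthogonal projection onto $V$, and let $v_V=P_V\mu-\mu$. Gaussian integration gives
$$F(s,b)=\Big(\frac{2\pi}s\Big)^{d/2}\sum_V\exp\Big\{\frac{\|P_Vb\|^2}{2s}\Big\}\exp\Big\{\langle v_V,b\rangle-\frac s2\|v_V\|^2\Big\}.\tag{A.1}$$
So $F$ is smooth and positive, $\partial_sF+\frac12\sum_i\partial_{b_i}^2F=0$, and $\nabla_b\log F(s,B_s)=\bar\theta_s-\mu$. By Itô's formula,
$$\log Z_{1-\gamma}-\log Z_\gamma=M-I/2,\tag{A.2}$$
where
$$M=\int_\gamma^{1-\gamma}\langle\bar\theta_s-\mu,dB_s\rangle,\qquad I=\int_\gamma^{1-\gamma}\|\bar\theta_s-\mu\|^2\,ds .$$
We bound the three terms of (A.2) other than $I$.

First, $\exp(\gamma M-\gamma^2I/2)$ is the final value of a positive local martingale started at one, so its mean is at most one. Hence $M\le\gamma I/2+y$ with probability at least $1-e^{-\gamma y}$.

Second, one of the subspaces contains $\mu$ and so has $v_V=0$. By (A.1), $Z_{1-\gamma}\ge(2\pi)^{d/2}$.

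Third, at $(s,b)=(\gamma,B_\gamma)$ the two exponentials in each term of (A.1) are independent, because $v_V\perp V$. Their moments of order $1-\gamma$ are $\gamma^{-d/2}$ and at most one, respectively. As $u\mapsto u^{1-\gamma}$ is subadditive,
$$\mathbb E\big[\{(\gamma/2\pi)^{d/2}Z_\gamma\}^{1-\gamma}\big]\le N\gamma^{-d/2}.$$
By Markov's inequality and the second bound, with probability at least $1-e^{-\gamma y}$,
$$(1-\gamma)\log(Z_\gamma/Z_{1-\gamma})\le\log N+d\log(1/\gamma)+\gamma y .$$

On the intersection of the two events, (A.2) gives
$$(1-\gamma)^2I/2\le\log N+d\log(1/\gamma)+y.$$
The lemma follows, since $\|z-\mu\|^2\le I/(1-2\gamma)$ by Jensen's inequality. ∎

*Proof of Lemma 2.2.* Any points of the two convex hulls can be written as $\mathbb EU_0$ and $\mathbb EU_1$, for independent random points $U_i\in A_i$. The mean minimises expected squared distance, so $\mathbb E\|U_i-\mathbb EU_i\|^2\le r_i^2$. Therefore
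$$E\le\mathbb E\|U_0-U_1\|^2\le\|\mathbb EU_0-\mathbb EU_1\|^2+r_0^2+r_1^2 .$$
The bound passes to the closures. ∎

*Proof of Theorem 2.2.* Multiply the data, the signal and the sets $\Theta_k$ by $\Sigma^{-1/2}$, and keep the same names. The noise is now standard normal and all distances are Euclidean. Fix $\gamma\in(0,1/2)$ with
$$(1+6\gamma)(1-2\gamma)^{-3}\le1+\epsilon/2,$$
and take $T$ so large that $\log(1/\gamma)\le\gamma L$.

Draw an independent standard Brownian bridge $B^\circ$ in $\mathbb R^T$, and set $Y_s=sx+B_s^\circ$. Then $Y_s-s\mu$ is a standard Brownian motion on $[0,1]$. In particular,
$$x'=(Y_1-Y_{1-\gamma})/\gamma$$
is normal with mean $\mu$ and covariance $\gamma^{-1}$ times the identity, and it is independent of $(Y_s)_{s\le1-\gamma}$.

*Confidence balls.* Apply Lemma 2.1 to $\Theta_k$ with $y=\gamma(k+1)L$. This gives a ball $\mathcal B_k$, determined by $(Y_s)_{s\le1-\gamma}$, with squared radius
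$$r_k^2=2(1-2\gamma)^{-3}\{k+2\gamma(k+1)\}L .$$
If $\mu\in\Theta_k$, then $\mathbb P(\mu\notin\mathcal B_k)\le2T^{-\gamma^2(k+1)}$. For $k\ge1$ we have $2k+1\le3(2k-1)$, and hence
$$r_{k-1}^2+r_k^2\le(1+\epsilon/2)(4k-2)L.$$

*Tests.* For $k\ge1$, let $\Theta_k'$ consist of the points of $\Theta_k$ at squared distance at least $(1+\epsilon)(4k-2)L$ from $\Theta_{k-1}$. Let $K_k^0$ and $K_k^1$ be the closed convex hulls of $\Theta_{k-1}\cap\mathcal B_{k-1}$ and $\Theta_k'\cap\mathcal B_k$. Set $\psi_k=0$ if $K_k^1$ is empty, and $\psi_k=1$ if only $K_k^0$ is empty.

Otherwise, Lemma 2.2 shows that these two compact convex sets are at squared distance at least $\epsilon kL$. The hyperplane that perpendicularly bisects a shortest segment between them separates them, and lies at distance at least $\sqrt{\epsilon kL}/2$ from each. Set $\psi_k=1$ if $x'$ lies on the side of $K_k^1$, and $\psi_k=0$ otherwise. Conditionally on the balls, if $\mu\in K_k^i$ then $\psi_k\ne i$ with probability at most $T^{-\gamma\epsilon k/8}$.

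*The estimator.* Let $m'$ be the largest $k$ with $\psi_k=1$, or zero if there is none. The error probabilities above have a sum over $k$ that tends to zero. So, with probability tending to one, $\mu\in\mathcal B_k$ for all $k\ge m$, and $\psi_k=i$ whenever $\mu\in K_k^i$.

On this event $\mu\in K_k^0$ for every $k>m$, so $m'\le m$. If $m\ge1$ and the condition in (ii) holds, then also $\mu\in K_m^1$, so $m'=m$.

To remove the randomisation, let $\tilde m$ be the smallest median of the conditional law of $m'$ given $x$. Then $\mathbb P(\tilde m>m)\le2\mathbb P(m'>m)$ and $\mathbb P(\tilde m<m)\le2\mathbb P(m'<m)$. ∎

## Appendix B: Proofs of Sections 3.1–3.3

### B.1 Proof of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* The quadratic form
$$Q(g_1,\dots,g_\delta)=\phi\sum_{t=2}^\delta(g_t-g_{t-1})^2+\phi\eta(g_1+g_\delta)^2$$
is positive definite. Give $(\zeta_1,\dots,\zeta_\delta)$ the density proportional to $e^{-Q/2}$, and continue by (3.1). For $t>\delta$ we have $(Wg)_t=g_t-\phi g_{t-1}+\eta g_{t-\delta}$. So the density of $(\zeta_1,\dots,\zeta_T)$ at $g$ is proportional to $\exp(-\|Wg\|^2/2)$.

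It remains to prove stationarity. Because $\phi+\eta=1$,
$$(\phi u+\eta v)^2+\phi\eta(u-v)^2=\phi u^2+\eta v^2.$$
Taking $u=g_{\delta+1}-g_\delta$ and $v=g_{\delta+1}+g_1$ gives
$$Q(g_1,\dots,g_\delta)+(Wg)_{\delta+1}^2=\phi\sum_{t=2}^{\delta+1}(g_t-g_{t-1})^2+\eta(g_1+g_{\delta+1})^2 .$$
Both this form and $Q$ are unchanged when their arguments are reversed. Hence $(\zeta_2,\dots,\zeta_{\delta+1})$ has the law of $(\zeta_\delta,\dots,\zeta_1)$, which is the law of $(\zeta_1,\dots,\zeta_\delta)$. The initial law is therefore invariant under the recursion. ∎

*Proof of Proposition 3.2.* We have $(n+1)\delta-n\le T$, so $t_n\le T$ for every $r\in[w,\delta-n]$. Discard each $r$ for which $g$ has a change at $t_j-1$ for some $j\ge1$. At most $2n$ values are discarded, and at least $\delta/2$ remain. For these,
$$(Wg)_{t_j}=\eta(g_{t_j}+g_{t_{j-1}}),\qquad j=1,\dots,n.$$
Different values of $r$ use different coordinates of $Wg$. So one of them satisfies
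$$\sum_{j=1}^n(g_{t_j}+g_{t_{j-1}})^2\le\frac{2\lambda^5}{\eta^2\delta}=2\lambda^{-5}.$$
Put $y_j=(-1)^jg_{t_j}$, so that $|y_j-y_{j-1}|=|g_{t_j}+g_{t_{j-1}}|$. By Cauchy–Schwarz, $|y_j-y_0|\le(2n\lambda^{-5})^{1/2}\le\lambda^{-2}$. Take $c=2y_0$. ∎

When Proposition 3.2 applies, we call $[t_{j-1},t_j)$ the $j$th *cell*. It contains the window $J_j$. The sum of the jumps of $g$ in this cell is $g_{t_j}-g_{t_{j-1}}$, and
$$\big|(-1)^j(g_{t_j}-g_{t_{j-1}})-c\big|\le2\lambda^{-2},\qquad j=1,\dots,n.\tag{B.1}$$
With $e_t$ the $t$th unit vector, we also use
$$W_0h_s=\phi e_{s+1}\ \ (s\ge\delta),\qquad W_0\mathbf 1=2\sqrt{\phi\eta}\,e_1,\qquad Hq=0,\qquad\|Hg\|\le2\|g\|.\tag{B.2}$$
From now on $\xi=W\zeta$, which is standard normal in $\mathbb R^T$, and $A=\sqrt{(2-\epsilon)L}$.

### B.2 Proof of Theorem 3.1

For $s_j\in J_j$, $j=1,\dots,n=2m-1$, define
$$\mu^1=-\frac A2\mathbf 1+A\sum_{j\text{ odd}}h_{s_j},\qquad\mu^0=A\sum_{j\text{ even}}h_{s_j}.$$
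These have $m$ and $m-1$ changes respectively.

*Step 1: both signals belong to $\mathcal M$.* Since $\lambda^5>(4m-2)L$, we need only consider fits within squared distance $\lambda^5$.

Let $f\in\Theta_{m-1}$, and suppose that $g=f-\mu^1$ has $\|g\|_\Sigma^2\le\lambda^5$. Apply Proposition 3.2. One of the $m$ odd cells contains no change of $f$, and the increment of $g$ across that cell has modulus $A$. By (B.1), the increment across every cell has modulus within $4\lambda^{-2}$ of $A$. So $g$ has a change in each of the $n$ cells.

Since $m(g)\le m+(m-1)=n$, there is exactly one change in each cell and none elsewhere. Thus $g$ takes only the values $g_{t_j}$, which have modulus at most $A$. At each of its $n$ changes $s$,
$$|(Wg)_{s+1}|\ge\phi(A-4\lambda^{-2})-2\eta A=A-o(1).$$
It follows that $\|g\|_\Sigma^2\ge n\{A-o(1)\}^2\ge(1-\epsilon)(4m-2)L$.

If $m=1$, then $\mathcal S(\mu^0)=\infty$. If $m\ge2$, suppose that $f\in\Theta_{m-2}$ and that $g=f-\mu^0$ has $\|g\|_\Sigma^2\le\lambda^5$. One of the $m-1$ even cells contains no change of $f$, so again $g$ has a change in each of the $n$ cells. This contradicts $m(g)\le2m-3$. Hence $\mathcal S(\mu^0)>\lambda^5$.

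*Step 2: the two families cannot be distinguished.* Draw the $s_j$ independently and uniformly from their windows. Let $P_i$ be the resulting law of $Wx$ when the signal is $\mu^i$.

Let $\bar\mu^i$ be the version of $\mu^i$ with $s_j=j\delta$ for all $j$. Then $\bar\mu^0-\bar\mu^1=Aq$, so $v=\eta H\bar\mu^i$ does not depend on $i$. Also
$$\|\eta H(\mu^i-\bar\mu^i)\|^2\le4\eta^2nwA^2\le8/\lambda .$$
By (B.2), uniformly in the $s_j$,
$$\Big\|W\mu^i-v-A\sum_{j\equiv i\ (\mathrm{mod}\ 2)}e_{s_j+1}\Big\|\le A\sqrt\eta+\eta A\sqrt n+\sqrt{8/\lambda}\to0 .$$
The total variation distance between two normal laws with identity covariance is at most the distance between their means. So $P_i$ is within $o(1)$ of the law $P_i'$ of $v+A\sum_{j\equiv i}e_{s_j+1}+\xi$.

Both $P_i'$ and the law of $v+\xi$ are products over the blocks $J_j+1$ and the remaining coordinates. They differ in at most $m$ factors. Under the second law, the likelihood ratio for each such factor is distributed as
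$$R=\frac1w\sum_{t=1}^wX_t,\qquad X_t=\exp(A\xi_t-A^2/2).$$
This is the classical problem of detecting one raised coordinate among many (see Ingster and Suslina, 2003), and we need a rate for it.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum U_t|^p\le2\sum\mathbb E|U_t|^p$ for independent centred $U_t$ and $1\le p\le2$. Take $p=1+\epsilon/2$. Since $\mathbb E|X_t-1|^p\le2\mathbb EX_t^p=2e^{p(p-1)A^2/2}$,
$$\mathbb E|R-1|^p\le4\big(e^{pA^2/2}/w\big)^{p-1}=4\big(T^{1-\epsilon^2/4}/w\big)^{p-1}.$$
As $w=T^{1-o(1)}$ and $m=T^{o(1)}$, we get $m\,\mathbb E|R-1|\to0$.

Thus $P_0$ and $P_1$ are both within $o(1)$ of the law of $v+\xi$ in total variation. For every estimator, $P_0(\tilde m\ne m-1)+P_1(\tilde m\ne m)\ge1-o(1)$, which proves the theorem. ∎

### B.3 Proof of Theorem 3.2 and Corollary 3.1

Write $\mu=\sum_{j=1}^n(-1)^ja_jh_{j\delta}$, where $a_j=j/n$ for $j<n$ and $a_n=0$. The $a_j$ lie in $[0,1-1/n]$ and are at least $1/n$ apart.

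For an interval $I$, put $\xi(I)=\sum_{t\in I}\xi_t$. By union bounds, with probability tending to one,
$$\xi(I)^2\le6|I|L\quad\text{for all intervals }I,\tag{B.3}$$
$$\xi(I)^2\le6|I|\log(T/w)\quad\text{for all }I=(iw,i'w]\text{ with }i,i'\text{ integers}.\tag{B.4}$$
Note that $\log(T/w)=o(L)$. We work on these events and on the event of Lemma A.1. Recall that $G(f)=2\langle\xi,Wg\rangle-\|Wg\|^2$, where $g=f-\mu$.

*Step 1: a good fit with at most $m$ changes has small jumps.* Let $f\in\Theta_m$ with $\|g\|_\Sigma^2\le\lambda^5$. By (B.1),
$$\big|(-1)^j(f_{t_j}-f_{t_{j-1}})-(a_j+c)\big|\le2\lambda^{-2},\qquad j=1,\dots,n.$$
Since $4\lambda^{-2}<1/n$, at most one of these $m+1$ increments of $f$ can vanish. Therefore $f$ has exactly $m$ changes, one in every cell but one. This proves that $\mathcal S(\mu)>\lambda^5$.

The cell without a change gives $|c|\le1$. So every jump of $f$ has modulus at most $2$, and $|g_{t_j}|\le1$. Each cell holds at most one change of $f$ and one of $\mu$, and neither vector changes outside the cells. Hence $|g_t|\le4$ for all $t$.

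*Step 2: $G_m=o(nL)$.* Fits in $\Theta_m$ with $\|g\|_\Sigma^2>\lambda^5$ have negative gain, by Lemma A.1 with $k=n$. For any other fit in $\Theta_m$, write $Wg=u+v$ with $u=W_0g$ and $v=\eta Hg$.

By Step 1, $u$ has at most $2n+1$ non-zero entries, each of modulus at most $8$. Using (B.3) and $\|u+v\|^2\ge\|v\|^2/2-\|u\|^2$, we obtain
$$G(f)\le O(n\sqrt L)+2\langle\xi,v\rangle-\|v\|^2/2.$$

The vector $v$ vanishes on $[1,\delta]$. On $(\delta,T]$ it is constant on each of at most $4n+1$ intervals, with values of modulus at most $8\eta$. Consider one such interval, with value $b$. Split it into an interval $I'$ of the form in (B.4), possibly empty, and at most two intervals of length at most $w$. Its contribution to $2\langle\xi,v\rangle-\|v\|^2/2$ is at most
$$2b\,\xi(I')-\tfrac12b^2|I'|+32\eta\sqrt{6wL}\le12\log(T/w)+o(1).$$
Summing over the intervals gives $0\le G_m\le o(nL)$.

*Step 3: $G_{m+1}\ge(2-\epsilon-o(1))nL$.* We have $w\,\mathbb P(\xi_1\ge A)=T^{\epsilon/2-o(1)}$. So, with probability tending to one, every window $J_j$ contains a point $s_j$ with $(-1)^j\xi_{s_j+1}\ge A$. Take
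$$f=\frac A2\mathbf 1+\sum_{j=1}^n(-1)^j(a_j+A)h_{s_j}\in\Theta_{m+1}.$$
By (B.2),
$$W_0g=A\sum_{j=1}^n(-1)^je_{s_j+1}+u,$$
where $u$ has at most $2n+1$ non-zero entries, each of modulus at most $2$. Moreover,
$$g-Aq=\sum_{j=1}^n(-1)^j(a_j+A)(h_{s_j}-h_{j\delta}).$$
So $v=\eta Hg=\eta H(g-Aq)$ is a sum of at most $2n$ vectors. Each is constant on an interval of length at most $w$, with modulus at most $2A\eta$, and zero elsewhere. Also $\|v\|\le4A\eta\sqrt{nw}=o(1)$.

Hence $\|u+v\|=O(\sqrt n)$, and (B.3) gives $|\langle\xi,u+v\rangle|=O(n\sqrt L)$. It follows that
$$G(f)\ge2nA^2-O(n\sqrt L)-\{A\sqrt n+O(\sqrt n)\}^2=nA^2-O(n\sqrt L).$$

*Step 4: conclusions.* Lemma A.1 gives $G_{m+1}\le(2+\epsilon)nL$. Since $\mathcal L_m-\mathcal L_{m+1}=G_{m+1}-G_m$ and $\epsilon$ is arbitrary, (3.2) follows.

For $\beta\le\lambda^3$ we have $\mathcal S(\mu)>2\beta m+12mL$, so $\mathbb P(\hat m\ge m)\to1$ by Theorem 2.1(ii). Part (i) now follows from (3.2), and part (ii) from Theorem 2.1(i).

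For part (iii), Theorem 2.1(i) rules out overestimation. Let $g$ be the difference between a constant and a signal with one change as described. If $\|g\|_\Sigma^2\le\lambda^5$, the change lies in one of the $n\ge2$ cells. Then one increment of $g$ has modulus at least $1/n$ and another is zero, contrary to (B.1). The strength therefore exceeds $\lambda^5$, and Theorem 2.1(ii) applies. ∎

*Proof of Corollary 3.1.* The first claim follows from Theorem 2.1. For the second, fix $m\ge0$ and use the noise and signal of Theorem 3.2, for which $\mathcal S(\mu)>L^2$. The event $\hat m=m$ implies
$$\operatorname{pen}(m+1)-\operatorname{pen}(m)\ge\mathcal L_m-\mathcal L_{m+1}.$$
By (3.2), universal consistency forces $\liminf\{\operatorname{pen}(m+1)-\operatorname{pen}(m)\}/L\ge2(m+1)$. Sum over $m=0,\dots,k-1$. ∎

## Appendix C: Proofs of Section 3.4

*Proof of Theorem 3.3.* (i) Conditions 2.1 and 2.2 of ZEF are upper bounds on the probabilities of five events. Each event says that a minimised cost on a local region, possibly with a penalty added, is at most the cost of the true parameters plus a given number. Constraints can only increase a minimised cost, and they leave the cost of the true parameters unchanged. So each event for the constrained model is contained in the corresponding event for the unconstrained model.

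(ii) Work on the events of Lemma A.1 and (B.3), with $\xi=\zeta$. Suppose that a minimiser has at most $m$ changepoints, and let $f$ be its fitted mean. We construct a fit with a smaller penalised cost.

Comparison with the truth gives $G(f)\ge-\beta m\ge-m^2$. By Lemma A.1,
$$\|f-\mu\|^2\le D:=12mL+2m^2=T^{o(1)}.$$
If $f$ were constant on the $2N$ points centred at a true change, then $\|f-\mu\|^2\ge N\Delta^2/2$. Taking $N=\lfloor2D/\Delta^2\rfloor+1$ shows that each true change has a fitted change within distance $2D/\Delta^2$. The true segments have length $T^{1-o(1)}$, so these fitted changes are distinct. There are therefore exactly $m$ fitted changepoints.

Let $I_j$ and $\hat I_j$ be the $j$th true and fitted segments, and let $\bar x_j$ be the mean of the data on $\hat I_j$. The variables $U_j=|I_j|^{-1/2}\xi(I_j)$ are independent standard normal. The two segments differ by at most two intervals of length at most $2D/\Delta^2$, on which $|\mu_t-\theta_j^*|\le2\Delta$. With (B.3), this gives
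$$\max_j\Big||\hat I_j|^{1/2}(\bar x_j-\theta_j^*)-U_j\Big|\le T^{-1/2+o(1)}.\tag{C.1}$$
Let $\mathrm{RSS}=\sum_j\sum_{t\in\hat I_j}(x_t-\bar x_j)^2$. If the fitted means are $\hat\theta_j$, the unpenalised cost of the minimiser is
$$\mathrm{RSS}+\sum_j|\hat I_j|(\bar x_j-\hat\theta_j)^2.$$

The fitted labels alternate. So, on one of the two sides of $j_0$, every segment with true mean $\Delta$ is labelled low and every segment with true mean $-\Delta$ is labelled high. On that side the constraint reads $\sigma_j(\hat\theta_j-\theta_j^*)\le0$, where $\sigma_j$ is the sign of $\theta_j^*$. By (C.1) and (B.3), the $j$th term of the sum is then at least $\max(\sigma_jU_j,0)^2-o(1)$, uniformly in $j$.

Each side has $m/2+O(1)$ segments, and $\mathbb E\max(U_j,0)^2=1/2$. Applying the law of large numbers to both sides, the unpenalised cost is at least
$$\mathrm{RSS}+(1/4-o(1))m$$
with probability tending to one.

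Now keep the same changepoints, add one more inside $\hat I_{j_0}$, and fit the value $\bar x_j$ throughout each $\hat I_j$. Label a segment high if its true mean is $\Delta$, and low if its true mean is $-\Delta$. Segments $j_0-1$ and $j_0+1$ receive opposite labels, so the two pieces between them can be labelled to preserve alternation.

By (C.1), $\bar x_j=\theta_j^*+o(1)$ uniformly in $j$. As $\Delta\ge1$, all the constraints hold. The new fit has unpenalised cost $\mathrm{RSS}$ and an additional penalty of $\beta\le(1-\epsilon)m/4$. Its penalised cost is therefore smaller than that of the minimiser, which is a contradiction. ∎
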